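# The Front-Loaded Doubly Robust Estimator and the Asymptotic Inadmissibility of AIPW with the True Logging Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kato, Yasui and McAlinn observed that, in adaptive experiments, a doubly robust estimator with an estimated logging policy can outperform the augmented inverse probability weighting (AIPW) estimator with the true one. Existing explanations assume that the design stabilizes. We study this *paradox* over all adaptive designs with overlap. For discrete covariates and targets that involve every action, such as the average treatment effect, we construct an estimator that never sees the logging policy. On every design, its mean squared error is at most $1+O(T^{-1/3})$ times that of the oracle AIPW estimator. It is better at first order whenever the policy drifts Hölder continuously, in any direction. It also recovers the whole gain from averaging the policy over windows of length $o(T/\log\log T)$. This scale is sharp: an estimator whose worst-case loss is polynomially small cannot gain on designs with at most $c\log\log T$ batches.

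## 1 Introduction

In an *adaptive experiment*, the probability of choosing each action, called the *logging policy*, is updated as data arrive. *Off-policy value estimation* (OPVE) uses the resulting log to estimate a weighted mean of potential outcomes, such as the average treatment effect (ATE). The reference method is the AIPW estimator with the true logging policy (van der Laan, 2008), which is unbiased under every design.

Kato et al. (2021) replaced the logging policy by an estimate built from past rounds. Their *adaptive doubly robust* (ADR) estimator often beat AIPW in simulations, and they called this a paradox. For i.i.d. samples, the analogous phenomenon is a dominance theorem: estimating the propensity score in a correct model never increases the asymptotic variance of inverse probability weighting (Henmi and Eguchi, 2004; Hirano et al., 2003).

Later work explains the adaptive paradox when the average logging policy has a deterministic limit (Section 3.3). That assumption can fail when actions are hard to distinguish, and an analyst who does not know the algorithm is in no position to verify it. We therefore ask whether one estimator can be at least as good as AIPW on *every* adaptive design, and better when the policy changes. Our contributions are as follows.

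**(I) Dominance without the logging policy.** We construct such an estimator, the *front-loaded ADR* (FADR) estimator. The policy need not converge or be learnable (Theorem 1).

**(II) Front-loading.** Because the action probabilities sum to one, weight can be moved from later to earlier rounds in a way that never increases the variance to first order. Reinvesting the variance saved turns a vanishing initial risk into a non-vanishing gain. If the policy is recorded, this gives an exactly unbiased improvement for arbitrary covariates (Theorem 2).

**(III) Limits of the paradox.** With a bounded number of batches, every estimator that never loses to AIPW is asymptotically equal to it. When losses must be polynomially small, the paradox sets in at about $\log\log T$ batches (Theorem 3 and Corollary 1).

**Organization of this paper.** Sections 2 and 3 give the setting and background. Section 4 presents the estimator, and Section 5 develops front-loading. Section 6 gives the lower bound. The two longer proofs are in the appendices.

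## 2 Problem setting

There are $K\ge2$ actions. The vectors $(X_t,Y_t(1),\dots,Y_t(K))$, $t=1,\dots,T$, are i.i.d., and each is independent of the history $\Omega_{t-1}$, which includes any randomness of the algorithm. Given the history, $X_t$ and the potential outcomes, the action $A_t$ is drawn from $\pi_t(\cdot|X_t)$, where $\pi_t$ is determined by $\Omega_{t-1}$. We observe $(X_t,A_t,Y_t)$ with $Y_t=Y_t(A_t)$.

A *design* is any rule for choosing $\pi_1,\dots,\pi_T$. It may depend on $T$, so our asymptotics cover policies that are still moving when the experiment ends.

### 2.1 OPVE

For a known evaluation function $\pi^{\rm e}$, the target is
$$R=\mathbb E\Big[\sum_a\pi^{\rm e}(a|X_t)Y_t(a)\Big].$$
Let $f^*(a,x)$ and $v^*(a,x)$ be the conditional mean and variance of $Y_t(a)$. Fix $c_0\in(0,1/K)$. The following conditions are imposed for all $t,a,x$.

**Assumption 1.** $\pi_t(a|x)\ge c_0$.

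**Assumption 2.** $v^*(a,x)\ge c_0$ and $\mathbb E[Y_t(a)^4|X_t=x]\le1/c_0$.

**Assumption 3.** $c_0\le|\pi^{\rm e}(a|x)|\le1/c_0$.

**Assumption 4.** The covariate space is finite, and $p(x)=\mathbb P(X_t=x)\ge c_0$.

Assumption 3 holds for the two-action ATE and for evaluation policies with uniform exploration. Remark 1 explains its role.

### 2.2 Notations

Put $\sigma^2(a,x)=\pi^{\rm e}(a|x)^2v^*(a,x)$ and $m^*(x)=\sum_a\pi^{\rm e}(a|x)f^*(a,x)$. The norm $|\cdot|$ is Euclidean. For positive probability vectors $g,g'$, let
$$\chi(g,g')=\sum_a\frac{g(a)^2}{g'(a)}-1=\sum_a\frac{(g(a)-g'(a))^2}{g'(a)}\ \ge\ |g-g'|^2 .$$
Positive constants $c,C$ may change between occurrences. They never depend on $T$ or on the design.

Fix $\delta,H>0$ and $\gamma\in(0,1]$. The policy *drifts at $x$* if there are rounds $s_0<s_1$ such that
$$|\pi_{s_1}(\cdot|x)-\pi_{s_0}(\cdot|x)|\ge\delta,\qquad |\pi_t(\cdot|x)-\pi_s(\cdot|x)|\le H\Big(\frac{|t-s|}T\Big)^\gamma\quad(s_0\le s,t\le s_1).$$
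This is an event about the realized path. It includes smooth ramps and the diffusion-like paths that arise in weak-signal bandit problems (Kuang and Wager, 2024).

## 3 Preliminaries of OPVE

### 3.1 Existing estimators

The AIPW estimator is
$$\frac1T\sum_{t=1}^T\Big\{\sum_a\pi^{\rm e}(a|X_t)\hat f_{t-1}(a,X_t)+\frac{\pi^{\rm e}(A_t|X_t)}{\pi_t(A_t|X_t)}\big(Y_t-\hat f_{t-1}(A_t,X_t)\big)\Big\},$$
where $\hat f_{t-1}$ is fitted on $\Omega_{t-1}$. The ADR estimator also fits $\pi_t$ on $\Omega_{t-1}$. We write $\widehat R^*$ for the *oracle* AIPW estimator, which uses both $\pi_t$ and $f^*$.

### 3.2 Asymptotic efficiency

The efficiency bound for i.i.d. sampling from $\pi$ is (Hahn, 1998)
$$\Psi(\pi)=\mathbb E_X\Big[\sum_a\frac{\sigma^2(a,X)}{\pi(a|X)}\Big]+\operatorname{Var}(m^*(X)).$$
By martingale orthogonality,
$$V_T:=T\,\mathbb E(\widehat R^*-R)^2=\mathbb E\Big[\frac1T\sum_t\Psi(\pi_t)\Big].$$
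Replacing $f^*$ by $\hat f_{t-1}$ adds an orthogonal term, so no choice of $\hat f_{t-1}$ does better. Define the *excess risk*
$$\operatorname{Exc}(\widehat R)=T\,\mathbb E(\widehat R-R)^2-V_T .$$

For a partition $\mathcal I$ of the rounds into intervals, let $\bar\pi_I$ be the average policy on $I$, and put
$$V_{\mathcal I}=\mathbb E\sum_{I\in\mathcal I}\frac{|I|}T\Psi(\bar\pi_I).$$
Jensen's inequality gives $V_{\mathcal I}\le V_T$.

### 3.3 Related work

The gain from averaging the policy is known under stability. Kato (2021) treats a convergent average policy, and Li and Owen (2023) treat convergent batched designs. Zhang and van der Laan (2025) and Li and Simchi-Levi (2026) develop efficiency theory around the average propensity. Shen et al. (2026) prove efficiency without propensity weights under directional stability.

Without stability, Hadad et al. (2021), Zhan et al. (2021) and Bibaut et al. (2021) reweight AIPW scores to control variance or restore normality. Lee and Ma (2024) prove local minimax bounds up to constants. To our knowledge, none of these works establishes dominance over AIPW on all designs, or its impossibility.

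We borrow several ideas. Covariate-dependent predictable weights come from Zhan et al. (2021). The calibration of moving averages is known in online forecasting (Mannor et al., 2007). Front-loading is a "free lunch with vanishing risk" (Delbaen and Schachermayer, 1994), with inverse propensities as prices. The lower bound combines Blyth's (1951) method with the conditioning argument of flexible clinical trials (Müller and Schäfer, 2001). A square-root recursion also produces the $\log\log T$ batch count in regret minimization (Perchet et al., 2016).

## 4 The FADR estimator

Use the first $\lceil T^{2/3}\rceil$ rounds as a pilot. Let $\hat f(a,x)$ and $\hat v(a,x)$ be the pilot sample means and variances, set to zero in empty cells. Put $\hat\sigma^2=(\pi^{\rm e})^2\max(\hat v,1/T)$. Renumber the remaining rounds $1,\dots,n$, and set
$$\varepsilon=1/n,\qquad\theta=1/\log\log T,\qquad L=\lceil\theta n\rceil .$$
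The following quantities are computed separately for each $x$, which we suppress.

**Estimated policy.** Start from the uniform vector $g_1$ and update
$$g_{t+1}(a)=g_t(a)+\frac{\mathbb 1[X_t=x]}{\ell_t}\big(\mathbb 1[A_t=a]-g_t(a)\big).\tag{1}$$

**Front-loading weights.** With $\hat\sigma_*^2=\min_a\hat\sigma^2(a)$, define recursively
$$W_t=\varepsilon+\frac1{n^2}\sum_{s<s'\le t}\eta_s\,\chi(g_s,g_{s'}),\qquad\eta_t=\min\big(1,\sqrt{W_t}\big),\tag{2}$$
$$w_t(a)=1+\frac{\hat\sigma_*^2}{2n\,\hat\sigma^2(a)}\Big\{(n-t)\,\eta_tg_t(a)^2-\sum_{s<t}\eta_sg_s(a)^2\Big\}.\tag{3}$$

**Memory length.** Let $\tau$ be the first $t$ with $W_t\ge\sqrt\theta$, or $\infty$ if there is none. Let $S=\{t:\tau\le t\le n-L\}$. Set $\ell_t=L$ on $S$ and $\ell_t=\sqrt n$ elsewhere.

**Final correction.** Let $g_t^+=\max(g_t,1/n)$. Let $\hat p$ be the frequency of $x$ in rounds $1,\dots,n-L$, floored at $1/n$. Set
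$$r(a)=-\frac1{L\hat p}\sum_{t\in S}\mathbb 1[X_t=x]\,w_t(a)\Big(\frac{\mathbb 1[A_t=a]}{g_t^+(a)}-1\Big),\qquad u_t(a)=w_t(a)+r(a)\mathbb 1[t>n-L].$$

Each of $g_t,\ell_t,u_t$ is determined before round $t$. The estimator is
$$\widehat R^{\rm FADR}=\frac1n\sum_{t=1}^n\Big\{\sum_a\pi^{\rm e}(a|X_t)\hat f(a,X_t)+\pi^{\rm e}(A_t|X_t)\frac{u_t(A_t|X_t)}{g_t^+(A_t|X_t)}\big(Y_t-\hat f(A_t,X_t)\big)\Big\}.$$
It has the ADR form and uses neither $\pi_t$ nor $c_0$.

**Theorem 1 (Dominance over AIPW).** Under Assumptions 1–4, the following hold for all large $T$, uniformly over distributions and designs.

(a) $\operatorname{Exc}(\widehat R^{\rm FADR})\le CT^{-1/3}$.

(b) For every $\delta,H,\gamma$ there is $c>0$ such that
$$\operatorname{Exc}(\widehat R^{\rm FADR})\le-c\,\mathbb P(\text{the policy drifts at some }x)+CT^{-1/3}.$$

(c) For every sequence of partitions whose longest interval is $o(T/\log\log T)$,
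$$T\,\mathbb E(\widehat R^{\rm FADR}-R)^2\le V_{\mathcal I}+o(1).$$

The proof is in Appendix B.

**Slow changes.** Part (b) cannot be explained by local averaging. Along a smooth ramp, $V_{\mathcal I}=V_T+o(1)$ for every partition with intervals of length $o(T)$. The FADR estimator still gains at first order, although the algorithm could freeze, reverse or jump at any moment.

**Fast changes.** The gain in (c) can be large. Consider the ATE with unit variances and a policy that alternates quickly between $(1-q,q)$ and $(q,1-q)$. Then $V_T=1/(q(1-q))$, while (c) gives $4$. Nearly deterministic policies whose preferred action can switch are the kind used in the experiments of Kato et al. (2021).

## 5 Front-loading: variance reduction for arbitrary policy paths

In Lemmas 1 and 2, $g_1,\dots,g_n$ is any sequence of positive probability vectors, $\varepsilon>0$ is arbitrary, and $W,\eta,w$ are given by (2)–(3).

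For each pair $s<t$, rule (3) moves weight proportional to $g_s(a)^2/\hat\sigma^2(a)$ from round $t$ to round $s$. To first order, this adds $\sum_ag_s(a)=1$ unit of variance and removes $\sum_ag_s(a)^2/g_t(a)\ge1$ units. The quantity $W_t$ records the savings. Choosing $\eta_t\le\sqrt{W_t}$ lets them pay for the second-order cost.

**Lemma 1 (Pathwise variance inequality).** We have $w_t(a)\in[\frac12,\frac32]$, $\sum_tw_t(a)=n$, and
$$\frac1n\sum_{t,a}\hat\sigma^2(a)\frac{w_t(a)^2-1}{g_t(a)}\le\hat\sigma_*^2\Big(\varepsilon-\frac{W_n}2\Big).$$

*Proof.* Put $P_t(a)=(n-t)\eta_tg_t(a)^2/n$ and $N_t(a)=\sum_{s<t}\eta_sg_s(a)^2/n$. Since $\eta_t$ is nondecreasing, both lie in $[0,\eta_n]$. They also have equal sums over $t$. This proves the first two claims.

Write $w^2-1=2(w-1)+(w-1)^2$. The linear term contributes
$$\frac{\hat\sigma_*^2}{n^2}\sum_{s<t}\eta_s\Big(1-\sum_a\frac{g_s(a)^2}{g_t(a)}\Big)=-\hat\sigma_*^2(W_n-\varepsilon).$$
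The quadratic term contributes at most
$$\frac{\hat\sigma_*^2}{4n}\sum_{t,a}\frac{P_t(a)^2+\eta_nN_t(a)}{g_t(a)}\le\frac{\hat\sigma_*^2}4\Big\{\frac{\eta_n^2}3+\eta_n\Big(\frac{\eta_n}2+W_n\Big)\Big\}\le\frac{\hat\sigma_*^2W_n}2.\qquad\square$$

For an interval $I$ of rounds, with $\bar g_I$ the average of $g_t$ on $I$, define
$$D(I;g)=\frac1{n^2}\sum_{s<t\text{ in }I}|g_s-g_t|^2=\frac{|I|}{n^2}\sum_{t\in I}|g_t-\bar g_I|^2 .$$

**Lemma 2 (Reinvestment).** Let $I_J,\dots,I_1$ be disjoint intervals in chronological order, and let $t_0$ be the first round of $I_J$. If $D(I_j;g)\ge dj^{-q}$ for all $j$, where $0<d\le1$ and $q\ge0$, then at the last round $t$ of $I_1$,
$$\eta_t^2\ge c_q\,d^2\,(\eta_{t_0}^2)^{2^{-J}}.$$

*Proof.* If $I$ runs from $s$ to $s'$, then (2) and $D\le1$ give $\eta_{s'}^2\ge\eta_sD(I;g)$. Iterating gives
$$\eta_t^2\ge(\eta_{t_0}^2)^{2^{-J}}\prod_{j\le J}(dj^{-q})^{2^{1-j}}.$$
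Finally, $\sum_j2^{1-j}\le2$ and $\sum_j2^{1-j}\log j<\infty$. $\square$

From now on, $J=\lceil\log_2\log n\rceil$. For $\varepsilon=1/n$, the last factor in Lemma 2 is then at least $1/e$.

**Lemma 3 (Drift supplies the intervals).** Suppose that $n\le T$ and the policy drifts at $x$ within rounds $1,\dots,n$. For large $T$, the interval $[s_0,s_1]$ contains disjoint chronological intervals $I_J,\dots,I_1$ with $D(I_j;\pi(\cdot|x))\ge dj^{-q}$. Here $q=4+4/\gamma$ and $d=d(\delta,H,\gamma)>0$.

*Proof.* Let $t_j$ be the first round after $s_0$ with $|\pi_t-\pi_{s_0}|\ge\delta/j$, and put $I_j=[t_{j+1},t_j)$. One round changes the policy by at most $HT^{-\gamma}$. For large $T$ and $j\le J$, the policies at the two ends of $I_j$ are therefore at least $3e_j$ apart, where $e_j=\delta/(9j^2)$.

At each end, at least $T(e_j/H)^{1/\gamma}$ rounds of $I_j$ have a policy within $e_j$ of the policy at that end. Hence $D(I_j;\pi)\ge e_j^2(e_j/H)^{2/\gamma}$. $\square$

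When the functions $\pi_t$ are recorded, the covariates need not be discrete. For each $x$, apply (2)–(3) to $g_t=\pi_t(\cdot|x)$ with $n=T$ and $\varepsilon=1/T$. Let $\widehat R^{\rm FL}$ be AIP­W with its residual term multiplied by $w_t(A_t|X_t)$.

**Theorem 2 (Arbitrary covariates).** Suppose Assumptions 1–3 hold. Let $\hat f$ and $\hat\sigma^2>0$ be fixed before round 1, and suppose that
$$\rho=\max_a\big(\|\hat f(a,\cdot)-f^*(a,\cdot)\|_{L^2}+\|\hat\sigma^2(a,\cdot)-\sigma^2(a,\cdot)\|_{L^1}\big)\le1 .$$
Then $\widehat R^{\rm FL}$ is unbiased under every design. For large $T$ and an independent covariate $X$,
$$\operatorname{Exc}(\widehat R^{\rm FL})\le-c\,\mathbb P(\text{the policy drifts at }X)+C(\rho+1/T).$$

*Proof.* The $t$-th summand equals
$$m^*(X_t)+\frac{\pi^{\rm e}w_t}{\pi_t}(A_t|X_t)\big(Y_t-f^*(A_t,X_t)\big)+\sum_a\pi^{\rm e}(f^*-\hat f)\Big(\frac{w_t\mathbb 1[A_t=a]}{\pi_t}-1\Big).$$
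Its conditional mean is $R+\mathbb E_X\sum_a\pi^{\rm e}(f^*-\hat f)(w_t-1)$. By Lemma 1, these means sum to $TR$ on every path. The estimation error is thus an average of martingale differences.

The last term of the display has conditional $L^2$ norm $O(\rho)$. The conditional variance is therefore $\operatorname{Var}(m^*)+\mathbb E_X\sum_a\sigma^2w_t^2/\pi_t+O(\rho)$. Replace $\sigma^2$ by $\hat\sigma^2$ at cost $O(\rho)$, and apply Lemma 1 at each $x$. This gives
$$\operatorname{Exc}(\widehat R^{\rm FL})\le-c\,\mathbb E\eta_T(X)^2+C(\rho+1/T).$$
Lemmas 2 and 3 finish the proof. $\square$

Consistency of the pilot estimators suffices here, at any rate.

**Remark 1 (Role of Assumption 3).** No such reweighting gains for the mean of a single action. Take no covariates, $K=2$, unit variance and $\pi^{\rm e}=(1,0)$. Let $z_t=1/\pi_t(1)$ be a deterministic path of total variation $\Lambda$, staying at least $d$ inside its permitted range.

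Randomize the design as follows. At each step, follow the path with probability $d/(d+|z_{t+1}-z_t|)$. Otherwise, move by $d$ in the opposite direction and freeze. The resulting process $z$ is a martingale. Hence predictable weights summing to $T$ satisfy
$$\mathbb E\sum_t(w_t^2-1)z_t\ge2\,\mathbb E\Big[z_T\sum_t(w_t-1)\Big]=0.$$
The original path has probability at least $e^{-\Lambda/d}$. So a weighted oracle AIPW estimator with worst-case excess risk $\epsilon$ gains at most $\epsilon e^{\Lambda/d}$ on it.

## 6 Limits of the paradox

### 6.1 Rigidity of the AIPW estimator

A *$B$-batch design* splits the rounds into $B$ equal intervals and keeps the policy constant on each. The policy of a batch may depend arbitrarily on earlier batches, subject to Assumption 1.

Consider the model with no covariates, $Y_t(a)\sim\mathcal N(\mu_a,1)$, and a fixed $\pi^{\rm e}\ne0$. An estimator may now be any function of the log *and the realized policies*. It may be biased or nonlinear.

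**Theorem 3 (Few batches allow no gain).** Suppose that $\operatorname{Exc}(\widehat R)\le\epsilon$ for every $\mu\in[-1,1]^K$ and every $B$-batch design, where $\epsilon\ge0$ and $\epsilon_0:=\epsilon+T^{-1/2}\le\frac12$. Then, at $\mu=0$ and for every $B$-batch design,
$$\max\Big\{-\operatorname{Exc}(\widehat R),\ \big(\mathbb E\min\{1,T(\widehat R-\widehat R^*)^2\}\big)^{1/2}\Big\}\le CB^{K/2}\log(1/\epsilon_0)\,\epsilon_0^{\,\beta^B}.$$
The constants $C$ and $\beta\in(0,1)$ depend only on $K,c_0,\pi^{\rm e}$.

The proof is in Appendix C. In particular, an estimator that improves on AIPW at first order on a two-batch design at $\mu=0$ must lose at first order on some two-batch experiment. This applies to any estimator that attains the average-propensity bound on all stable designs. Such estimators therefore cannot have property (a) of Theorem 1.

### 6.2 The threshold

In the same model, impose Assumption 3 and take $c_0\le1/10$, so that Theorem 1 applies. Let the policy alternate between fixed $\pi'\ne\pi''$ over an even number $B$ of batches. Then
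$$V_T=\tfrac12\{\Psi(\pi')+\Psi(\pi'')\}>\Psi(\bar\pi),\qquad\bar\pi=\tfrac12(\pi'+\pi'').$$

**Corollary 1.** Call a sequence of estimators *safe* if its excess risk is $O(T^{-b})$ for some $b>0$, uniformly over designs and $\mu\in[-1,1]^K$. There is $c>0$ such that the following hold at $\mu=0$ on the alternating design.

(i) If $B\le c\log\log T$, every safe estimator has $T\,\mathbb E(\widehat R-R)^2\ge V_T-o(1)$.

(ii) If $B/\log\log T\to\infty$, the FADR estimator, which is safe, has $T\,\mathbb E(\widehat R-R)^2\le\Psi(\bar\pi)+o(1)$.

*Proof.* For (i), take $c=1/(2\log(1/\beta))$. Then $\beta^B\ge(\log T)^{-1/2}$, and the bound of Theorem 3 tends to zero. For (ii), apply Theorem 1(a), and Theorem 1(c) with pairs of consecutive batches. $\square$

## 7 Conclusion

For the ATE, AIPW with the true logging policy is asymptotically inadmissible over adaptive designs. With discrete covariates, it is dominated by an estimator that does not know the policy. The number of policy changes governs this phenomenon. On alternating designs, safe estimators go from none of the efficiency gain to all of it at about $\log\log T$ batches.

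Our results concern asymptotic mean squared error. They do not provide confidence intervals, and we report no simulations. The constant in Theorem 1(b) is small, and we have not optimized it. Remark 1 covers weighted AIPW estimators only; we have not proved its analogue for arbitrary estimators.

## Appendix A: Mathematical preliminaries

We use Hoeffding's lemma and the following standard fact. If $\zeta$ is $t^{-1/2}$ times a sum of $t$ martingale differences that are conditionally sub-Gaussian with a common constant, then $\mathbb Ee^{c\zeta^2}\le C$.

**Proposition 1.** Under a prior, let $\bar R$ be the posterior mean of $R$, and let $\widehat R_0$ and $\psi$ be square-integrable statistics. Put $Z=\sqrt T(\widehat R_0-R)$ and $\varrho=\sqrt T(\widehat R_0-\bar R)$. Then
$$\mathbb E\psi^2\le2\,\mathbb E[(Z+\psi)^2-Z^2]+4\,\mathbb E\varrho^2 .$$

*Proof.* We have $\mathbb E[(Z+\psi)^2-Z^2]=\mathbb E[\psi^2+2\varrho\psi]\ge\frac12\mathbb E\psi^2-2\mathbb E\varrho^2$. $\square$

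**Proposition 2.** If $\mathbb E_{Q'}(dQ'/dQ)^\kappa\le C$ for some $\kappa>0$, then for $F\ge0$ and $M>0$,
$$\mathbb E_{Q'}F\le M\,\mathbb E_QF+(CM^{-\kappa}\,\mathbb E_{Q'}F^2)^{1/2}.$$

*Proof.* Split according to whether $dQ'/dQ\le M$. On the complement, use the Cauchy–Schwarz and Markov inequalities. $\square$

## Appendix B: Proof of Theorem 1

**Step 1: The pilot.** Except with probability $Ce^{-cT^{2/3}}$, each cell $(a,x)$ receives at least $cT^{2/3}$ pilot observations. The cell sums of $Y_t-f^*$ and $(Y_t-f^*)^2-v^*$ are martingales with second moments at most $CT^{2/3}$. Using fourth moments on the exceptional event, we obtain
$$\mathbb E(\hat f-f^*)^2\le CT^{-2/3},\qquad\mathbb E|\hat\sigma^2-\sigma^2|\le CT^{-1/3}.\tag{4}$$
Also, $T/n=1+O(T^{-1/3})$, and removing the pilot rounds changes $V_T$ by $O(T^{-1/3})$.

**Step 2: A good event.** Fix $(a,x)$ and condition on the pilot. Define $\tilde g_1=g_1$ and
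$$\tilde g_{t+1}=\tilde g_t+q_t(\pi_t-\tilde g_t),\qquad q_t=p(x)/\ell_t .$$
Then $\tilde g_t\ge c_0$. The difference $e_t=g_t-\tilde g_t$ satisfies $e_{t+1}=(1-q_t)e_t+\xi_t/\ell_t$, where $\xi_t$ is a martingale difference with conditional range of length at most one.

For $\lambda=\pm n^{1/4}$, Hoeffding's lemma, convexity and $\ell_t\ge\sqrt n$ give
$$\mathbb E[e^{\lambda e_{t+1}}|\Omega_{t-1}]\le\exp\Big\{(1-q_t)\lambda e_t+\frac{q_t}{8p(x)}\Big\}\le e^{\lambda e_t}+C .$$
Thus $\mathbb Ee^{\lambda e_t}\le Cn$.

Let $\mathcal E$ be the event that $|e_t|\le n^{-1/5}$ and $\hat p\ge c_0/2$ for all $a,x$ and $t\le n+1$. Its complement has probability smaller than any power of $1/n$. On $\mathcal E$, we have $g_t^+=g_t\ge c_0/2$. Off $\mathcal E$, the quantities $u_t$ and $1/g_t^+$ are bounded by a fixed power of $n$. The complement therefore contributes negligibly to all expectations below.

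**Step 3: Calibration.** Let $I$ be an interval on which $\ell_t=\ell$. Let $b_t$ be a sequence whose supremum norm and total variation are at most $C$, and let $k\in\{-2,\dots,2\}$. On $\mathcal E$,
$$\Big|\sum_{t\in I}b_tg_t^k\,\mathbb 1[X_t=x]\big(\mathbb 1[A_t=a]-g_t\big)\Big|\le C(\ell+n/\ell).\tag{5}$$
To see this, take $F$ with $F'(g)=g^k$. By (1) and Taylor's theorem, the summand equals $\ell b_t\{F(g_{t+1})-F(g_t)\}+O(1/\ell)$. Summation by parts gives (5).

Since $\eta_t$ is monotone and bounded, (3) has the form $w_t=b_t+b_t'g_t^2$ with $b,b'$ as above. Applying (5) on $S$ shows that $|r|\le C$ on $\mathcal E$. Hence $u_t$ has the same form. Consequently, (5) also holds with $b_tg_t^k$ replaced by $u_t/g_t$ or $u_t^2/g_t^2$. The memory length is constant on each of at most three intervals, and $r=0$ when $S$ is empty.

**Step 4: The risk.** Write $\sqrt n(\widehat R^{\rm FADR}-R)=Z_1+Z_2+Z_3$, where
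$$Z_1=\frac1{\sqrt n}\sum_t(m^*(X_t)-R),\qquad Z_2=\frac1{\sqrt n}\sum_t\frac{\pi^{\rm e}u_t}{g_t^+}(A_t|X_t)\big(Y_t-f^*(A_t,X_t)\big),$$
$$Z_3=\frac1{\sqrt n}\sum_{a,x}\pi^{\rm e}(f^*-\hat f)\,\Delta(a,x),\qquad\Delta(a,x)=\sum_t\mathbb 1[X_t=x]\Big(\frac{u_t\mathbb 1[A_t=a]}{g_t^+}-1\Big).$$
Lemma 1 gives $\sum_t(u_t-1)=Lr$. Use the definition of $r$ on $S$, and (5) off $S$. On $\mathcal E$, this yields
$$\Delta=O(\sqrt n)+Lr\,(p(x)-\hat p)+\sum_t\big(\mathbb 1[X_t=x]-p(x)\big)(u_t-1).$$
The last sum is a martingale, so $\mathbb E[\Delta^2|\text{pilot}]\le Cn$. By (4), $\mathbb EZ_3^2\le CT^{-2/3}$.

The martingales $Z_1$ and $Z_2$ are orthogonal, and $\mathbb EZ_1^2=\operatorname{Var}(m^*)$. Let $\omega=n^{-1/2}+\theta\sum_x\mathbb P(S(x)\neq\emptyset)$. Then
$$\mathbb EZ_2^2=\sum_{a,x}\frac{\sigma^2}n\,\mathbb E\sum_t\mathbb 1[X_t=x,A_t=a]\frac{u_t^2}{(g_t^+)^2}=\sum_{a,x}\frac{p(x)\sigma^2}n\,\mathbb E\sum_t\frac{w_t^2}{g_t^+}+O(\omega).$$
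For the second equality, (5) replaces $\mathbb 1[A_t=a]$ by $g_t$, and predictability replaces $\mathbb 1[X_t=x]$ by $p(x)$. Finally, $u_t$ differs from $w_t$ only on the last $L$ rounds, and only if $S\ne\emptyset$. In particular, $\mathbb EZ_2^2\le C$, so the cross terms with $Z_3$ are $O(T^{-1/3})$.

By Lemma 1 and (4), the last display is at most
$$\sum_{a,x}\frac{p(x)\sigma^2}n\,\mathbb E\sum_t\frac1{g_t^+}-c\sum_x\mathbb E\eta_n(x)^2+C(T^{-1/3}+\omega).$$
Applying (5) with $k=-2$ and taking expectations gives
$$\frac1n\mathbb E\sum_t\frac1{g_t^+}=\frac1n\mathbb E\sum_t\Big(\frac2{g_t^+}-\frac{\pi_t}{(g_t^+)^2}\Big)+O(\omega).$$
If $S\ne\emptyset$, then $\eta_n^2\ge\sqrt\theta$. Thus $\theta\,\mathbb P(S\neq\emptyset)\le\sqrt\theta\,\mathbb E\eta_n^2$, which the negative term absorbs for large $T$. We conclude that
$$T\,\mathbb E(\widehat R^{\rm FADR}-R)^2\le\operatorname{Var}(m^*)+\sum_{a,x}\frac{p(x)\sigma^2}n\,\mathbb E\sum_t\Big(\frac2{g_t^+}-\frac{\pi_t}{(g_t^+)^2}\Big)-c\sum_x\mathbb E\eta_n(x)^2+CT^{-1/3}.\tag{6}$$

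**Proof of (a).** Apply $2/g-\pi/g^2\le1/\pi$ in (6).

**Proof of (b).** By (6), it suffices to bound $\eta_n(x)$ below when $\mathcal E$ holds and the policy drifts at $x$. After halving $\delta$, we may assume that the drift interval lies after the pilot. Take the intervals $I_j$ of Lemma 3.

Let $\ell$ bound the memory lengths up to the end of $I_j$, and put $h=\lceil\sqrt{\ell n}\rceil$. For $t\in I_j$, the vector $\tilde g_t$ is a convex combination of $g_1$ and past policies. All but $e^{-c_0h/\ell}$ of its weight is on the last $h$ rounds, provided $t>h$. Use the Hölder condition for $t\ge s_0+h$ and a trivial bound for the remaining rounds. Together with $|e_t|\le n^{-1/5}$, this gives
$$\Big(\frac1n\sum_{t\in I_j}|g_t-\pi_t|^2\Big)^{1/2}\le C(\ell/n)^{\gamma/4}.$$
The left side bounds $|\sqrt{D(I_j;g)}-\sqrt{D(I_j;\pi)}|$. For large $T$, we therefore have $D(I_j;g)\ge dj^{-q}/4$ in each of two cases:

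- $I_j$ ends before $\tau$, so that we may take $\ell=\sqrt n$.
- $j\le k:=\min(J,\lfloor\theta^{-\gamma/(4q)}\rfloor)$, where we take $\ell=L$.

If $\tau$ is no later than the start of $I_k$, apply Lemma 2 to $I_k,\dots,I_1$. The starting value satisfies $\eta^2\ge\sqrt\theta$, and $\theta^{2^{-k}}\to1$. Otherwise, every $I_j$ falls under one of the two cases, and we apply Lemma 2 to all $J$ intervals. Either way, $\eta_n^2\ge cd^2$.

**Proof of (c).** Let $m=o(T/\log\log T)$ be the longest interval length. Restricting the partition to the rounds after the pilot changes $V_{\mathcal I}$ by $o(1)$. We claim that, for each $x$ and uniformly over paths,
$$\frac1n\sum_{I\in\mathcal I}\sum_{t\in I}|g_t-\bar g_I|^2\to0.\tag{7}$$

Let $\nu$ be the contribution of the intervals that end before $\tau$. Each interval contributes at most $|I|/n\le m/n$. Suppose that $\nu\ge2Jm/n$. Working backward in time, we can then merge consecutive intervals into $J$ groups, with the $j$-th contributing between $\nu/(4j^2)$ and $\nu/(4j^2)+m/n$.

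For a group $I$, both $|I|/n$ and $n^{-1}\sum_{t\in I}|g_t-\bar g_I|^2$ are at least its contribution. The $j$-th group thus has $D\ge\nu^2/(16j^4)$. Lemma 2 gives $\sqrt\theta\ge c\nu^4$. In all cases, $\nu\le2Jm/n+C\theta^{1/8}\to0$.

On an interval contained in $S$, the vector $g_t$ varies by at most $2m/L\to0$. The remaining intervals contain at most $L+2m=o(n)$ rounds. This proves (7).

By (7), on $\mathcal E$ we may replace $g_t^+$ by $\bar g_I$ in (6) at cost $o(1)$. Summing over $t\in I$ then gives
$$|I|\Big(\frac2{\bar g_I}-\frac{\bar\pi_I}{\bar g_I^2}\Big)\le\frac{|I|}{\bar\pi_I}.\qquad\square$$

## Appendix C: Proof of Theorem 3

We may assume that $T$ is large and $B\le\log T$, since otherwise the bound holds with a suitable $C$. By conditioning on its random seed, we may also assume that the design chooses its policies deterministically from the log. Write $R(\mu)=\sum_a\pi^{\rm e}(a)\mu_a$.

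**Step 1: Truncation.** Define
$$\hat\mu_t(a)=\frac1t\sum_{s\le t}\frac{\mathbb 1[A_s=a]Y_s}{\pi_s(a)},\qquad\widehat R_0=R(\hat\mu_T),\qquad Z_\mu=\sqrt T(\widehat R_0-R(\mu)).$$
At $\mu=0$, we have $\widehat R_0=\widehat R^*$. For all $\mu$ and all designs, $V_T\le\mathbb E_\mu Z_\mu^2\le C(1+|\mu|^2)$. On $[-1,1]^K$, the variable $Z_\mu$ is uniformly sub-Gaussian. Choose $\lambda=C\sqrt{\log(1/\epsilon_0)}\ge1$ so that $\mathbb E_\mu Z_\mu^2\mathbb 1[|Z_\mu|>\lambda]\le\epsilon_0$ there.

Let $\psi_0=\sqrt T(\widehat R-\widehat R_0)$, and let $\psi$ be its projection onto $[-\lambda,\lambda]$. For every $z$,
$$(z+\psi)^2\le(z+\psi_0)^2+z^2\mathbb 1[|z|>\lambda].\tag{8}$$
For $|z|\le\lambda$, this is the contraction property of projection. Otherwise, it follows from convexity, because $\psi$ lies between $0$ and $\psi_0$.

Put $G_\mu=(Z_\mu+\psi)^2-Z_\mu^2$. Then, under every $B$-batch design,
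$$\mathbb E_\mu G_\mu\le2\epsilon_0\quad(\mu\in[-1,1]^K),\qquad\mathbb E_\mu|G_\mu|\le C\lambda^2(1+|\mu|)\quad(\mu\in\mathbb R^K).\tag{9}$$

Fix a design $\mathsf D$. Let $\mathsf D_b$ follow $\mathsf D$ for $b$ batches and then keep the policy of batch $b$. Define
$$r_b=\frac{B-b}BT^{-1/4},\qquad e_b=\max\Big\{\epsilon_0,\ \sup_{\|\mu\|_\infty\le r_b}\mathbb E_{\mu,\mathsf D_b}\psi^2\Big\}.$$
We bound $e_b$ by induction on $b$.

**Step 2: A constant policy.** Let $\pi$ be the policy of $\mathsf D_1$, and fix $\|\mu^0\|_\infty\le r_1$. Put $\Psi=\Psi(\pi)$ and $h(a)=\pi^{\rm e}(a)/(\pi(a)\Psi)$. Use the prior
$$\mu=\mu^0+\vartheta h,\qquad\vartheta\sim\mathcal N(0,\Psi/s),\qquad s=\epsilon_0T\ge\sqrt T .$$
Then $R(\mu)=R(\mu^0)+\vartheta$. The variable $U=\Psi\sum_th(A_t)^2$ is at most $CT$ and is independent of $\vartheta$. It has mean $T$ and variance at most $CT$. The posterior mean of $\vartheta$ is
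$$\hat\vartheta=\frac{\Psi\sum_th(A_t)(Y_t-\mu^0_{A_t})}{s+U}.$$
Consequently,
$$\widehat R_0-R(\mu^0)-\hat\vartheta=\hat\vartheta\,\frac{s+U-T}T+\frac1T\sum_t\Big(\frac{\pi^{\rm e}(A_t)\mu^0_{A_t}}{\pi(A_t)}-R(\mu^0)\Big).$$
Since $\mathbb E[\hat\vartheta^2|U]\le\Psi/s$, the quantity $\varrho$ of Proposition 1 satisfies
$$\mathbb E\varrho^2\le C(s/T+1/s+|\mu^0|^2)\le C\epsilon_0 .$$
The prior mass outside $[-1,1]^K$ is at most $Ce^{-c\sqrt T}$. By (9) and Proposition 1, $\mathbb E\psi^2\le C\epsilon_0$ under the mixture.

A Gaussian integral shows that the mixture has density at least $(1+U/s)^{-1/2}\ge c\sqrt{\epsilon_0}$ with respect to $\mathbb P_{\mu^0}$. Hence $e_1\le C\sqrt{\epsilon_0}$.

**Step 3: The design may stay or move.** Fix $1\le b<B$. Let $t=bT/B$, and let $y$ be the log through round $t$. Let $G^{\rm stay}(y,\mu)$ and $G^{\rm move}(y,\mu)$ be the conditional means of $G_\mu$ given $y$ under $\mathsf D_b$ and $\mathsf D_{b+1}$.

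For fixed $\mu$, the rule that observes $y$ and selects the continuation with the larger conditional mean is itself a $B$-batch design. So (9) gives $\mathbb E_\mu\max(G^{\rm stay},G^{\rm move})\le2\epsilon_0$ on $[-1,1]^K$. Put $F=\max(G^{\rm move},0)$. Since $G_\mu\ge-2|Z_\mu\psi|$, we obtain
$$\mathbb E_\mu F\le2\epsilon_0+2\,\mathbb E_{\mu,\mathsf D_b}|Z_\mu\psi|\le C\sqrt{e_b}\qquad(\|\mu\|_\infty\le r_b).\tag{10}$$

**Step 4: After moving, AIPW is nearly Bayes.** Let $\pi'$ be the policy that $\mathsf D$ selects after $y$. For the remaining rounds of $\mathsf D_{b+1}$, use the prior
$$\nu_y=\bigotimes_a\mathcal N\Big(\hat\mu_t(a),\frac1{t\pi'(a)}\Big).$$
Let $N_a$ count action $a$ in those rounds, and let $\bar\mu_a$ be the posterior mean. Gaussian conjugacy gives
$$\hat\mu_T(a)-\bar\mu_a=\bar\mu_a\,\frac{N_a-(T-t)\pi'(a)}{T\pi'(a)}.$$
Given $y$, the counts are independent of $\mu$. Thus $\mathbb E[\varrho^2|y]\le C\int|\mu|^2d\nu_y$. By Proposition 1,
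$$\int\mathbb E_\mu[\psi^2|y]\,d\nu_y\le\int\big(2F(y,\mu)+C|\mu|^2\big)d\nu_y.\tag{11}$$

**Step 5: Two changes of measure.** Fix $\|\mu^0\|_\infty\le r_{b+1}$. Define two joint laws of $(y,\mu)$:

- Under $Q$, draw $\mu\sim\mathcal N(\mu^0,I/t)$ and then $y\sim\mathbb P_\mu$.
- Under $Q'$, draw $y\sim\mathbb P_{\mu^0}$ and then $\mu\sim\nu_y$.

We have $Q(\|\mu\|_\infty>r_b)\le2Ke^{-\sqrt T/(2B^3)}$. Hence (9) and (10) give $\mathbb E_QF\le C\sqrt{e_b}$.

Put $\zeta=\sqrt t(\mu-\mu^0)$ and $\xi_a=t^{-1/2}\sum_{s\le t}\mathbb 1[A_s=a](Y_s-\mu_a^0)$. The design factors cancel from the likelihood ratio, so
$$\log(dQ'/dQ)\le|\zeta|^2+|\zeta||\xi| .$$
Under $Q'$, the vectors $\xi$, $\sqrt t(\hat\mu_t-\mu^0)$ and $\zeta$ are uniformly sub-Gaussian. There is therefore $\kappa\in(0,1]$, independent of $b,B,T$, such that
$$\mathbb E_{Q'}(dQ'/dQ)^\kappa\le C,\qquad\mathbb E_{\mu^0}e^{\kappa t|\hat\mu_t-\mu^0|^2}\le C.\tag{12}$$
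Also, $Z_\mu$ equals $tR(\hat\mu_t-\mu)/\sqrt T$ plus a martingale in the remaining rounds. Its second moment under $Q'$, followed by those rounds, is bounded. Thus $\mathbb E_{Q'}F^2\le C\lambda^4$, and Proposition 2 gives
$$\mathbb E_{Q'}F\le CM\sqrt{e_b}+C\lambda^2M^{-\kappa/2}\qquad(M\ge1).\tag{13}$$

Next, compare the $\nu_y$-mixture law of the remaining rounds with their law under $\mu^0$. Restrict the mixing integral to the ball $|\mu-\mu^0|\le T^{-1/2}$. On this ball, the density of $\nu_y$ is at least $ct^{K/2}e^{-t|\hat\mu_t-\mu^0|^2}$. By symmetry and Jensen's inequality, the likelihood ratio has average at least $e^{-1/2}$ over the ball. Since $T/t\le B$,
$$\mathbb E_{\mu^0}[\psi^2|y]\le CB^{K/2}e^{t|\hat\mu_t-\mu^0|^2}\int\mathbb E_\mu[\psi^2|y]\,d\nu_y .$$
Use this bound when the exponential factor is at most $M'$, and use $\psi^2\le\lambda^2$ otherwise. Because $\mathbb E_{Q'}|\mu|^2\le C\epsilon_0$, (11)–(13) yield
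$$\mathbb E_{\mu^0,\mathsf D_{b+1}}\psi^2\le C\lambda^2(M')^{-\kappa}+CB^{K/2}M'\big(M\sqrt{e_b}+\lambda^2M^{-\kappa/2}\big).$$
If $e_b\le1$, take $M=e_b^{-1/4}$ and $M'=M^{\kappa/4}$. With $\alpha=\kappa^2/16$ and $\Lambda=CB^{K/2}\lambda^2$, we obtain
$$e_{b+1}\le\Lambda e_b^{\alpha}.$$
If $e_b>1$, the same inequality follows from $e_{b+1}\le\lambda^2$.

**Step 6: Conclusion.** Iterating from Step 2 gives $e_B\le\Lambda^2\epsilon_0^{\alpha^B}$. At $\mu=0$ under $\mathsf D_B=\mathsf D$, we have $\mathbb E\min(1,\psi_0^2)\le e_B$. By (8),
$$-\operatorname{Exc}(\widehat R)\le-\mathbb E_0G_0+\epsilon_0\le C\sqrt{e_B}.$$
The theorem follows with $\beta=\alpha/2$. $\square$
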